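# Upper Bound Theorems for the KKT Point Set in Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Tam and Yen showed that the Karush–Kuhn–Tucker point set of a quadratic program is finite whenever it is lower semicontinuous under linear perturbations. We ask how large it can be. With $m$ inequality constraints it may have $2^m$ points. We prove that if the Hessian has at most one negative eigenvalue, then in any dimension there are at most $\varphi^m$ strict local solutions, and the KKT point set has at most $2\varphi^m+1$ connected components. Here $\varphi=1.618\ldots$ is the golden ratio. Under the same assumption, McMullen's bound for the vertices of a $d$-polytope with $m$ facets holds for the strict local solutions lying in the relative interiors of faces of codimension $d$. For arbitrary Hessians we consider lower semicontinuous KKT point sets on polytopes in $R^n$. McMullen's bound for the number of faces is then attained if $n\le3$ or $m\le n+3$, but for each $n\ge4$ it is not attained even asymptotically as $m\to\infty$.

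2020 Mathematics Subject Classification: 90C20, 90C26, 90C31, 52B05.

Keywords: Indefinite quadratic program, KKT point set, local solution, Upper Bound Theorem, lower semicontinuity.

## 1. Introduction

An indefinite quadratic program can have many Karush–Kuhn–Tucker (KKT) points. Lee, Tam and Yen [11, Theorem 2.1] proved that there are only finitely many if all of them survive small linear perturbations. Their proof attaches a set of constraints to each KKT point, so it gives the bound $2^m$ for $m$ constraints. The active sets of the strict local solutions form an antichain, so Sperner's theorem bounds their number by $\binom{m}{\lfloor m/2\rfloor}$.

The number of strict local solutions has been studied mainly on the simplex, where they are the evolutionarily stable strategies of a symmetric payoff matrix; see Broom, Cannings and Vickers [5] and Bomze, Schachinger and Ullrich [4]. The examples in [4] grow like $1.49^m$. For a concave objective, strict local solutions are vertices, and McMullen's Upper Bound Theorem [12] applies. For an indefinite objective they may lie on faces of many dimensions. To our knowledge, no upper bound with an exponential base below 2 has been given even for Hessians with one negative eigenvalue. This class is already NP-hard [13], also on the simplex [16]. It reduces to a one-parameter family of convex programs, but such a family can run through all $2^m$ active sets [7].

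Our main purpose is to show that McMullen's bound holds for this class, with the codimension of the face in place of the dimension of the space. This lowers the base from 2 to the golden ratio, both for the strict local solutions and for the components of the KKT point set. For box constraints in $n$ variables, the bound $3^n$ becomes $2\cdot5^{n/2}+1$. For arbitrary Hessians, we determine the dimensions in which counting faces gives an asymptotically sharp bound.

We study the program

$$\text{Minimize}\quad f(x)=\tfrac12x^TDx+c^Tx\quad\text{subject to}\quad x\in\Delta:=\{x\in R^n: Ax\ge b\},\tag{1}$$

where $D$ is symmetric and $A$ has $m\ge1$ rows $A_i$. Equality constraints can be eliminated beforehand and are not counted in $m$. For $x\in\Delta$ put

$$I(x)=\{i:A_ix=b_i\},\qquad d(x)=\operatorname{rank}A_{I(x)}.$$

Thus $d(x)$ is the codimension in $R^n$ of the smallest face of $\Delta$ containing $x$. A point $x\in\Delta$ is a KKT point if $Dx+c=\sum_{i\in I(x)}\lambda_iA_i^T$ with all $\lambda_i\ge0$. The set of KKT points is $S(c,b)$. The multifunction $S(\cdot)$ is lower semicontinuous (l.s.c.) at $(c,b)$ if $S(c,b)\neq\emptyset$ and every open set meeting $S(c,b)$ meets $S(c',b')$ for all $(c',b')$ near $(c,b)$.

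Two elementary facts will be used. First, for $x,y\in S(c,b)$,

$$(y-x)^TD(y-x)=-\nabla f(x)^T(y-x)-\nabla f(y)^T(x-y)\le0.\tag{2}$$

Second, $S(c,b)$ is the union of the finitely many convex polyhedra

$$S_I=\{x\in\Delta: A_Ix=b_I,\ Dx+c=A_I^T\lambda\text{ for some }\lambda\ge0\}.$$

The function $f$ is constant on each $S_I$. Hence a strict local solution is an isolated point of $S(c,b)$.

The upper bounds are proved in Sec. 2. The examples in Sec. 3 give lower bounds and the cases of equality.

We write $A_I$ for the matrix with rows $A_i$, $i\in I$, and $\varphi=(1+\sqrt5)/2$. For $1\le d\le m$ let

$$U(d,m)=\binom{m-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{m-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1},\qquad L(n,m)=\min\Big\{\varphi^m,\ \sum_{d=1}^{\min\{n,m\}}U(d,m)\Big\}.$$

For $2\le d<m$, the number $U(d,m)$ is the largest number of vertices of a $d$-polytope with $m$ facets [12]. The constraints are called *paired* if they split into $m/2$ pairs such that the two constraints of a pair are never active at the same feasible point. The constraints of a box with nonempty interior are paired.

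## 2. Main Results

A symmetric matrix with at most one negative eigenvalue can be written as

$$D=H-ee^T,\qquad H\text{ positive semidefinite},\quad e\in R^n.\tag{3}$$

We shall use the following theorem of Frankl [8]. *Let $(P_s,Q_s)$, $s=1,\dots,N$, be pairs of disjoint sets with $|P_s|\le p$ and $|Q_s|\le q$. If $P_s\cap Q_t\ne\emptyset$ whenever $s<t$, then $N\le\binom{p+q}{p}$.*

**Lemma 2.1.** *Let $D$ have the form* (3), *and let $X\subset\Delta$ be a finite set such that*

(h1) *$v^TDv>0$ whenever $x\in X$, $v\ne0$ and $A_{I(x)}v=0$;*

(h2) *$(y-x)^TD(y-x)\le0$ and $e^Tx\ne e^Ty$ for all distinct $x,y\in X$.*

*Then for each $d\in\{1,\dots,m\}$, at most $U(d,m)$ points of $X$ satisfy $d(x)=d$. Moreover, $|X|\le L(n,m)$. If the constraints are paired, then $|X|\le5^{m/4}$.*

*Proof.* Fix $x\in X$ and let $E=\{v:A_{I(x)}v=0\}$. By (h1), $H$ is positive definite on $E$. So there is $z\in E$ with $v^THz=v^Te$ for all $v\in E$. Put $s=z^THz=e^Tz$. If $z\neq0$, then $s-s^2=z^TDz>0$. In all cases, therefore, $0\le s<1$.

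The vector $e-Hz$ is orthogonal to $E$. Hence

$$e-Hz=\sum_{i\in I(x)}\mu_iA_i^T,$$

where at most $d(x)$ of the coefficients need be nonzero. Define

$$I^+(x)=\{i:\mu_i>0\},\qquad I^-(x)=\{i:\mu_i<0\}.$$

Then

$$|I^+(x)|+|I^-(x)|\le d(x)\le|I(x)|.\tag{4}$$

Let $y\in X\setminus\{x\}$ and $\delta=y-x$. By (h2), $\delta^TH\delta\le(e^T\delta)^2$ and $e^T\delta\ne0$. The Cauchy–Schwarz inequality gives

$$|z^TH\delta|\le\sqrt s\,|e^T\delta|<|e^T\delta|.$$

Consequently the number

$$\sum_{i\in I(x)}\mu_i(A_iy-b_i)=e^T\delta-z^TH\delta$$

is nonzero and has the sign of $e^T\delta$. Since all the slacks $A_iy-b_i$ are nonnegative, we obtain

$$e^Ty>e^Tx\ \Rightarrow\ I^+(x)\not\subset I(y),\qquad e^Ty<e^Tx\ \Rightarrow\ I^-(x)\not\subset I(y).\tag{5}$$

Consider the points with $d(x)=d$. Let $Q(x)=\{1,\dots,m\}\setminus I(x)$, so that $|Q(x)|\le m-d$. List the points with $|I^+(x)|\le\lfloor d/2\rfloor$ by increasing $e^Tx$. By (5), Frankl's theorem applies to the pairs $(I^+(x),Q(x))$. It bounds their number by the first term of $U(d,m)$.

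By (4), the remaining points satisfy $|I^-(x)|\le\lceil d/2\rceil-1$. List them by decreasing $e^Tx$ and use the pairs $(I^-(x),Q(x))$. This gives the second term of $U(d,m)$.

If some point has $d(x)=0$, then (4) and (5) force $X=\{x\}$. In every case, $|X|\le\sum_{d=1}^{\min\{n,m\}}U(d,m)$.

Now let $T$ be any random subset of $\{1,\dots,m\}$, and put

$$\pi^\pm(x)=\operatorname{Prob}\{I^\pm(x)\subset T\subset I(x)\}.$$

For each fixed sign, (5) shows that these events are pairwise disjoint. Thus $\sum_x\pi^\pm(x)\le1$, and so

$$\sum_{x\in X}\sqrt{\pi^+(x)\pi^-(x)}\le1.\tag{6}$$

Let $T$ contain each index independently with probability $\varphi^{-2}$. Since $1-\varphi^{-2}=\varphi^{-1}$, inequality (4) gives

$$\pi^+(x)\pi^-(x)=\varphi^{-2(|I^+(x)|+|I^-(x)|)}\,\varphi^{-2(m-|I(x)|)}\ge\varphi^{-2m}.$$

By (6), $|X|\le\varphi^m$.

For paired constraints, put $p=(5-\sqrt5)/10$. Independently for each pair, let $T$ contain only its first member, only its second member, or neither, with probabilities $p$, $p$ and $1-2p$. Then

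$$\pi^\pm(x)=p^{|I^\pm(x)|}(1-p)^{|I(x)|-|I^\pm(x)|}(1-2p)^{m/2-|I(x)|}.$$

We have $p<1-p$ and $p(1-p)=(1-2p)^2=1/5$. Hence (4) yields $\pi^+(x)\pi^-(x)\ge5^{-m/2}$, and (6) gives $|X|\le5^{m/4}$. ■

**Theorem 2.1** (Upper bounds for the strict local solutions). *Suppose that $D$ has at most one negative eigenvalue. Then for all $A$, $b$ and $c$:*

(i) *for $1\le d\le m$, at most $U(d,m)$ strict local solutions of* (1) *satisfy $d(x)=d$;*

(ii) *there are at most $L(n,m)\le\varphi^m$ strict local solutions;*

(iii) *if the constraints are paired, there are at most $5^{m/4}$ strict local solutions.*

*Proof.* We check that any finite set of strict local solutions satisfies (h1) and (h2).

Let $x$ be a strict local solution, $v\ne0$ and $A_{I(x)}v=0$. Then $x+tv$ is feasible for small $t$ of both signs. Hence $\nabla f(x)^Tv=0$ and $v^TDv>0$.

Let $y$ be another strict local solution. If equality held in (2), then $\nabla f(x)^T(y-x)=0$, and $f$ would be constant on the segment $[x,y]$. This is impossible, so $(y-x)^TD(y-x)<0$. By (3), $e^Tx\ne e^Ty$. Lemma 2.1 now applies. ■

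A general KKT point need not satisfy (h1). We show next that, after a suitable small perturbation, points satisfying (h1) appear in at least half of the gaps between the components of $S(c,b)$.

**Theorem 2.2** (Upper bounds for the KKT point set). *Suppose that $D$ has at most one negative eigenvalue. Then for all $A$, $b$ and $c$, the number of connected components of $S(c,b)$ is at most*

$$2L(n,m)+1\le2\varphi^m+1.$$

*If the constraints are paired, it is also at most $2\cdot5^{m/4}+1$. In particular, these bounds hold for $|S(c,b)|$ whenever $S(\cdot)$ is l.s.c. at $(c,b)$.*

*Proof.* Using (3), define

$$g(x,\theta)=f(x)+\tfrac12(\theta-e^Tx)^2,\qquad V(\theta)=\inf_{x\in\Delta}g(x,\theta).$$

The function $g(\cdot,\theta)$ has Hessian $H$, so it is convex. Its gradient equals $\nabla f(x)$ when $e^Tx=\theta$. Therefore

$$\{x\in S(c,b):e^Tx=\theta\}=\{x\in\operatorname{argmin}_\Delta g(\cdot,\theta):e^Tx=\theta\},\tag{7}$$

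and this set is convex.

Let $S(c,b)$ have $N\ge2$ components. Each is a finite union of convex polyhedra, so its image under $x\mapsto e^Tx$ is a closed interval. These intervals are pairwise disjoint, because the sets (7) are convex. Choose one point $x^i$ in each component, numbered so that the values $\theta_i=e^Tx^i$ increase. By (7),

$$V(\theta)\le g(x^i,\theta)=V(\theta_i)+\tfrac12(\theta-\theta_i)^2.\tag{8}$$

The function $V(\theta)-\theta^2/2$ is concave and is finite at $\theta_1$ and $\theta_N$. So $V$ is finite on $[\theta_1,\theta_N]$.

We claim that $V$ is not constant on any interval $[\theta_i,\theta_{i+1}]$. This interval has an interior point $\theta$ for which the set (7) is empty. By the Frank–Wolfe theorem, a quadratic function bounded below on a nonempty polyhedron attains its infimum. So $g(\cdot,\theta)$ has a minimizer $x$ on $\Delta$. If $V$ were constant near $\theta$, then $g(x,\cdot)\ge V$ would have a local minimum at $\theta$. Then $e^Tx=\theta$, and $x$ would belong to the set (7). This proves the claim.

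Replacing $e$ by $-e$ if necessary, we may suppose that $k\ge(N-1)/2$ of the intervals $[\theta_i,\theta_{i+1}]$ contain points $\alpha_i<\beta_i$ with $V(\alpha_i)<V(\beta_i)$. We consider only these indices $i$.

Choose $\varepsilon>0$ so small that $W(\theta)=V(\theta)-\varepsilon\theta$ satisfies $W(\alpha_i)<W(\beta_i)$ for all of them. By (8), $W(\theta)<W(\theta_i)$ for $\theta$ slightly larger than $\theta_i$. Thus each interval $J_i=[\theta_i,\beta_i]$ contains a point at which $W$ is smaller than at both endpoints.

For $\nu>0$ put

$$\tilde f(x)=f(x)-\varepsilon e^Tx+\tfrac\nu2\|x\|^2,\qquad G(x,\theta)=\tilde f(x)+\tfrac12(\theta-\varepsilon-e^Tx)^2-\tfrac12\varepsilon^2.$$

Then $G(x,\theta)=g(x,\theta)-\varepsilon\theta+\frac\nu2\|x\|^2$. The function $\widetilde W(\theta)=\min_{x\in\Delta}G(x,\theta)$ is finite and continuous, and it converges pointwise to $W$ as $\nu\downarrow0$. Fix $\nu$ so small that on each $J_i$ the minimum of $\widetilde W$ is attained only in the interior.

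Let $\tau_i$ be the smallest minimizer of $\widetilde W$ on $J_i$, and let $y^i$ minimize $G(\cdot,\tau_i)$ on $\Delta$. Since $G(y^i,\cdot)\ge\widetilde W$, with equality at $\tau_i$, we have $e^Ty^i=\tau_i-\varepsilon$. Hence $y^i$ is a KKT point of $\tilde f$ on $\Delta$.

The Hessian of $\tilde f$ is $\widetilde D=(H+\nu I)-ee^T$. The numbers $\tau_i$ are distinct, so by (2) the points $y^i$ satisfy (h2) for $\widetilde D$.

To verify (h1), suppose that $v\ne0$, $A_{I(y^i)}v=0$ and $v^T\widetilde Dv\le0$. Since $H+\nu I$ is positive definite, $e^Tv\ne0$. We may assume $e^Tv<0$. We also have $\nabla\tilde f(y^i)^Tv=0$. For small $t>0$ the point $y^i+tv$ is feasible, and

$$\widetilde W(\tau_i+te^Tv)\le G(y^i+tv,\tau_i+te^Tv)=\widetilde W(\tau_i)+\tfrac12t^2v^T\widetilde Dv\le\widetilde W(\tau_i).$$

This contradicts the choice of $\tau_i$.

Lemma 2.1 therefore gives $k\le L(n,m)$, and $k\le5^{m/4}$ for paired constraints. Since $N\le2k+1$, the bounds follow. The last assertion holds because lower semicontinuity makes $S(c,b)$ finite [11, Theorem 2.1]. ■

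We turn to arbitrary Hessians. For $m>n\ge2$, let $\Phi(n,m)$ be the number of nonempty faces of the dual of the cyclic $n$-polytope with $m$ vertices, the polytope itself included. McMullen's theorem [12] states that no $n$-polytope with at most $m$ facets has more faces of any given dimension than this one. Equality holds in all dimensions for a simple polytope with $m$ facets in which any $\lfloor n/2\rfloor$ facets meet.

Let $N(n,m)$ be the largest value of $|S(c,b)|$ among the programs (1) for which $\Delta$ is bounded and $S(\cdot)$ is l.s.c. at $(c,b)$.

**Theorem 2.3** (Comparison with the number of faces). *Let $m>n\ge2$. Then $N(n,m)\le\Phi(n,m)$, with equality if $n\le3$ or $m\le n+3$. For every $n\ge4$,*

$$\limsup_{m\to\infty}\frac{N(n,m)}{\Phi(n,m)}<1.$$

Call a KKT point with active set $I$ *nondegenerate* if its multipliers $\lambda_i$, $i\in I$, are positive and the matrix

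$$M_I=\begin{pmatrix}D&-A_I^T\\A_I&0\end{pmatrix}$$

of [11] is nonsingular. The second condition means that the rows of $A_I$ are independent and the form $D$ is nonsingular on the kernel of $A_I$. A nondegenerate KKT point persists, with the same active set, under small changes of the data. It also persists when inactive constraints are deleted.

**Lemma 2.2.** *For every $n$ there is an integer $r$ with the following property. No program* (1) *with at most $n$ variables and with $r$ constraints has, for every pair $i\ne j$, a nondegenerate KKT point with active set $\{i,j\}$.*

*Proof.* Suppose that such programs exist with arbitrarily many constraints. After a small perturbation, $D$ is nonsingular and the point $x^0=-D^{-1}c$ satisfies $A_ix^0\ne b_i$ for all $i$. Deleting at most half of the constraints and scaling the others by positive factors, we arrange that $A_ix^0-b_i=\beta$ does not depend on $i$.

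Put $B(u,v)=-u^TDv$ and $v_i=-D^{-1}A_i^T$, so that $A_ix=B(v_i,x)$. The KKT point with active set $\{i,j\}$ is $x^0-\lambda_iv_i-\lambda_jv_j$, where $\lambda_i,\lambda_j>0$. Let

$$p_{ij}=\frac{\lambda_iv_i+\lambda_jv_j}{\lambda_i+\lambda_j}.$$

The slack of constraint $l$ at that KKT point is $\beta-(\lambda_i+\lambda_j)B(v_l,p_{ij})$. Hence

$$B(v_i,p_{ij})=B(v_j,p_{ij})>B(v_l,p_{ij})\qquad(l\ne i,j).\tag{9}$$

With $q_i(j)=B(v_i,v_i-v_j)$, these relations become

$$\lambda_iq_i(j)=\lambda_jq_j(i),\qquad\lambda_i\big(q_i(l)-q_i(j)\big)+\lambda_jq_j(l)>0.$$

Call $\{i,j\}$ *good* if $q_i(j)>0$. By the equality above, this is symmetric in $i$ and $j$. If a triple $\{i,j,l\}$ had no good pair, the inequality would give $q_i(l)>q_i(j)$, and exchanging $j$ and $l$ would give the opposite. So by Ramsey's theorem we may pass to an arbitrarily large set of indices in which all pairs are good.

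Define $\rho(v_i,v_j)>0$ by

$$\rho(v_i,v_j)^2=B(v_i-v_j,v_i-v_j)=q_i(j)+q_j(i).$$

Take distinct points $v=v_i$, $w=v_j$ and $u=v_l$. Write $p=p_{ij}=(1-t)v+tw$ and $\gamma_u=B(v-u,w-u)$. By (9) and goodness,

$$(1-t)\rho(u,v)^2+t\gamma_u=B(p-u,v-u)=B(p,v-u)+q_l(i)>0.$$

In the same way, $(1-t)\gamma_u+t\rho(u,w)^2>0$. Thus, if $\gamma_u<0$,

$$\frac{|\gamma_u|}{\rho(u,w)^2}<\frac t{1-t}<\frac{\rho(u,v)^2}{|\gamma_u|}.\tag{10}$$

It follows that $\gamma_u>-\rho(u,v)\rho(u,w)$ in all cases. Since $\rho(v,w)^2=\rho(u,v)^2+\rho(u,w)^2-2\gamma_u$, the function $\rho$ satisfies the triangle inequality. Any three of our points therefore determine a Euclidean triangle with these side lengths. Its angle at $u$ has cosine $\gamma_u/(\rho(u,v)\rho(u,w))$.

Choose $\eta>0$ with $1-(n+3)\eta\ge\cos15^\circ$, and divide $[-1,1]$ into finitely many intervals of length at most $\eta$. Colour each triple $i<l<j$ by the two intervals containing the cosines of its angles at $v_i$ and at $v_j$. By Ramsey's theorem for triples, there are $n+5$ points all of whose triples have the same colour.

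Consider the vectors from the first of these points to $n+2$ others, each divided by its $\rho$-length. Their Gram matrix with respect to $B$ has rank at most $n$. It has the form

$$(1-\kappa)I+\kappa\mathbf1\mathbf1^T+C,$$

where $\kappa$ belongs to the first interval of the colour and $|C_{st}|\le\eta$. Its kernel has dimension at least two, so it contains a unit vector orthogonal to $\mathbf1$. Hence $1-\kappa\le\|C\|\le(n+2)\eta$.

Thus every triple has an angle of at most $15^\circ$ at its first point. The same argument applies to the last point. So every triple has an angle of at least $150^\circ$ at its middle point.

Take four of the points, $v,u,u',w$, in this order. Put $a_1=\rho(v,u)$, $a_2=\rho(u,u')$ and $a_3=\rho(u',w)$. The number $t$ in (10) depends only on $v$ and $w$. Using the left inequality of (10) for $u'$ and the right one for $u$, we get

$$\frac{\sqrt3}2\,\frac{\rho(v,u')}{a_3}<\frac t{1-t}<\frac2{\sqrt3}\,\frac{a_1}{\rho(u,w)}.$$

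Since the middle angles are obtuse, this implies

$$\tfrac34\sqrt{a_1^2+a_2^2}\,\sqrt{a_2^2+a_3^2}<a_1a_3.$$

As $\frac34\sqrt2>1$, we must have $a_2<\min\{a_1,a_3\}$.

Finally, take five points with consecutive distances $a_1,\dots,a_4$. The first four give $a_2<a_3$, and the last four give $a_3<a_2$. This is a contradiction. ■

*Proof of Theorem 2.3.* Let $\Delta$ be bounded and let $S(\cdot)$ be l.s.c. at $(c,b)$. By [11, Theorem 2.1], $S(c,b)$ is finite and the system $Ax>b$ is solvable.

A point of $S(c',b')$ with active set $I$ satisfies $M_I(x,\lambda_I)=(-c',b'_I)$. If $M_I$ is singular, this confines $(c',b')$ to a proper subspace. So does the vanishing of a multiplier when $M_I$ is nonsingular. Hence there are points $(c',b')$ arbitrarily near $(c,b)$ for which all KKT points are nondegenerate. Choose one so near that $|S(c',b')|\ge|S(c,b)|$ and the feasible set is still an $n$-polytope.

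A nondegenerate KKT point is determined by its active set $I$, and it lies in the relative interior of a face of codimension $|I|$. McMullen's theorem now gives $N(n,m)\le\Phi(n,m)$.

Let $n\ge4$ and $k=\lfloor n/2\rfloor$. Let $r$ be as in Lemma 2.2, and suppose that $m\ge r'=r+k-2$. We claim that every set of $r'$ constraints contains a $k$-subset that is not the active set of a point of $S(c',b')$.

Otherwise, delete all other constraints, turn $k-2$ of the remaining ones into equations, and eliminate these equations. We obtain a program with $r$ constraints in which every pair is the active set of a nondegenerate KKT point. This contradicts Lemma 2.2 and proves the claim.

By double counting, at least $\binom mk/\binom{r'}k$ of the $k$-subsets are not active sets of KKT points. The dual cyclic polytope has $\binom mk$ faces of codimension $k$. Using McMullen's bound in the other codimensions, we obtain

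$$N(n,m)\le\Phi(n,m)-\binom mk\Big/\binom{r'}k.$$

Since $\Phi(n,m)\le2^nU(n,m)=O(m^k)$, the asymptotic assertion follows. The cases of equality are established in Examples 3.4 and 3.5. ■

The use of Frankl's theorem in Lemma 2.1 follows the proof of the Upper Bound Theorem by Alon and Kalai [1]. The argument with a random subset is due to Tuza [15]. The new step is (5), which produces the required set pairs at points that need not be vertices. Polytopes on which every face carries a KKT point of $-\|x\|^2$ are called perfectly centered in [9]. Chen and Padrol [6] found obstructions in the spirit of Lemma 2.2 for cyclic polytopes whose faces are required to touch a sphere.

Taking $H=0$, a generic $e$ and the vertex set of a polytope in Lemma 2.1 recovers McMullen's bound for vertices. So neither $U(d,m)$ nor the base $\varphi$ can be improved in that lemma. We have not proved that the base $\varphi$ is optimal in Theorems 2.1 and 2.2. Example 3.2 shows only that it cannot be taken below $\sqrt2$. We also have no analogue of (5) for two or more negative eigenvalues, and we do not know whether Theorem 2.1 holds for all Hessians.

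## 3. Examples

The first two examples have a Hessian of rank one. They adapt the deformed products of Amenta and Ziegler [2] and the reflection construction of Ben-Tal and Nemirovski [3], respectively.

**Example 3.1.** For fixed $d$, the order $m^{\lfloor d/2\rfloor}$ in Theorem 2.1(i) is exact.

Let $k\ge1$, $\ell\ge2$ and $h_j=(2\ell)^{-j}$. The variables are $\theta_j,y_j$ for $1\le j\le k$, and we set $\theta_{k+1}=0$. Minimize $f=y_1+\dots+y_k-\theta_1^2$ subject to the $m=k\ell$ linear constraints

$$y_j\ge2ah_j\theta_j-a^2h_j^2+(-1)^ah_j\theta_{j+1}\qquad(1\le j\le k,\ \ 0\le a\le\ell-1).$$

Each constraint can be rewritten as

$$y_j-\theta_j^2\ge-(\theta_j-ah_j)^2+(-1)^ah_j\theta_{j+1}.\tag{11}$$

Choose $a_1,\dots,a_k\in\{0,\dots,\ell-2\}$. Put $r_j=\theta_j-(a_j+\frac12)h_j$ and $s_j=(-1)^{a_j}\theta_{j+1}$. The two constraints with $a=a_j$ and $a=a_j+1$ together say that

$$y_j-\theta_j^2\ge-r_j^2-\tfrac14h_j^2+h_j|r_j-s_j|.$$

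There is exactly one point at which all these $2k$ constraints are active. At this point $r_j=s_j$ for all $j$. Backward induction gives $|s_j|<h_j/2$ and $a_jh_j<\theta_j<(a_j+1)h_j$. Comparing indices $a$ of equal parity in (11), we see that all other constraints hold strictly.

At every feasible point,

$$f+\tfrac14\sum_jh_j^2=\sum_j\big(y_j-\theta_j^2+\theta_{j+1}^2+\tfrac14h_j^2\big)\ge\sum_j|r_j-s_j|\,\big(h_j-|r_j+s_j|\big).$$

Near the chosen point the factors $h_j-|r_j+s_j|$ are positive. So the left side is nonnegative there, and it vanishes only when the $2k$ constraints are active.

We obtain $(m/k-1)^k$ strict local solutions with $d(x)=2k$, while $U(2k,m)\sim m^k/k!$. For $d=2k+1$, add a variable $z\ge0$ and add $z$ to the objective.

**Example 3.2.** Let $h_j=2^{-j}$ and $\theta_{k+1}=0$. Minimize

$$f=-\theta_1^2+2\sum_{j=1}^kh_j\theta_{j+1}\quad\text{subject to}\quad\pm\theta_j\le h_j+\theta_{j+1}\quad(1\le j\le k).$$

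At feasible points $|\theta_{j+1}|<h_j$, so the $m=2k$ constraints are paired. We have

$$f+\sum_jh_j^2=\sum_j\big[(h_j+\theta_{j+1})^2-\theta_j^2\big]\ge0.$$

Equality holds exactly at the $2^k$ points with $\theta_j=\pm(h_j+\theta_{j+1})$ for all $j$. Thus there are $2^{m/2}=4^{m/4}$ strict local solutions. Theorem 2.1(iii) allows at most $5^{m/4}$.

The next example shows that Theorem 2.2 needs both a restriction on the spectrum of $D$ and the symmetry of $D$.

**Example 3.3.** Let $n=m$ and $\Delta=\{x:x\ge0\}$. For $D=-I$ and $c=\mathbf1$, the KKT point set is $\{0,1\}^m$.

Now let $D$ be upper triangular, with $-1$ on the diagonal and $-2$ above it, and let $c_i=3^{m-i}$. The symmetric part of $D$ is $-\mathbf1\mathbf1^T$, which has one negative eigenvalue. Consider the system

$$x\ge0,\qquad s=Dx+c\ge0,\qquad x^Ts=0.$$

Proceeding from $i=m$ down to $i=1$, we find $x_i\le c_i$ and

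$$x_i+s_i=c_i-2\sum_{j>i}x_j\ge1.$$

At each step either $x_i=0$ or $s_i=0$ may be chosen. So the system has exactly $2^m$ solutions, and Theorem 2.2 does not extend to affine variational inequalities.

The last two examples give the cases of equality in Theorem 2.3. In both, the system $Ax>b$ is solvable and the KKT point set is finite and nonempty. At each KKT point the active rows are independent and their multipliers are positive. By [11, Theorem 2.2], these conditions imply that $S(\cdot)$ is l.s.c. at $(c,b)$.

**Example 3.4.** Let $f(x)=-\frac12\|x\|^2$. On a regular polygon or a regular simplex centered at the origin, the KKT points are the centroids of the faces, and their multipliers are positive. On a product of such polytopes the KKT conditions separate. So every face contains exactly one KKT point in its relative interior.

We take the following polytopes:

- a simplex if $m=n+1$;
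- the product of simplices of dimensions $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ if $m=n+2$;
- an $m$-gon if $n=2$;
- a prism over an $(m-2)$-gon if $n=3$ and $m\ge5$.

Each is simple, and any $\lfloor n/2\rfloor$ of its facets meet. Hence $|S(c,b)|=\Phi(n,m)$.

**Example 3.5.** Let $m=n+3$ and $k=\lfloor n/2\rfloor$. This example is based on Lhuilier's classical isoperimetric problem for polygons with prescribed edge directions.

Choose unit vectors $u_1,\dots,u_m\in R^2$, no two equal or opposite, such that every open half-plane bounded by a line through the origin contains at least $k+1$ of them. For odd $m$, take the vertices of a regular $m$-gon. For even $m$, add a generic vector to the vertices of a regular $(m-1)$-gon. Put

$$\Delta=\Big\{z\in R^m:z\ge0,\ \sum_iz_iu_i=0,\ \sum_iz_i=1\Big\},$$

and identify the affine space defined by the three equations with $R^n$.

The supports of points of $\Delta$ are exactly the sets $T$ for which $\{u_i:i\in T\}$ meets every such half-plane. Each $T$ has at least three elements, and three distinct points of a circle are affinely independent. So the active constraints are independent everywhere, and $\Delta$ is a simple $n$-polytope. The complement of any set of at most $k$ indices is a support. Hence $\Delta$ has $m$ facets and $\Phi(n,m)$ nonempty faces.

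For $z\in\Delta$, let $K(z)$ be the convex polygon with outer normals $u_i$ and edge lengths $z_i$. It is unique up to translation. Let $f(z)$ be its area, and let $h_i$ be the value of its support function at $u_i$. Edge lengths add under Minkowski addition, and the mixed area of $K(z)$ and $K(z')$ is $\frac12\sum_ih_iz_i'$ [14, Sec. 5.1]. Therefore $f$ is quadratic, and its derivative at $z$ in the direction $z'-z$ is $\sum_ih_i(z_i'-z_i)$.

Consequently, a point $z$ with support $T$ is a KKT point if and only if there are $p\in R^2$, $\varrho\in R$ and $\lambda\ge0$ such that

$$h_i=\langle p,u_i\rangle+\varrho+\lambda_i\quad(1\le i\le m),\qquad\lambda_i=0\quad(i\in T).$$

In that case $\varrho=\sum_ih_iz_i=2f(z)>0$. So the condition says that $K(z)$ is circumscribed about a circle.

For each support $T$ there is, up to translation, exactly one circumscribed polygon with perimeter one and normals $u_i$, $i\in T$. For $i\notin T$ the point $p+\varrho u_i$ lies in its interior, so $\lambda_i>0$. Every face of $\Delta$ thus contains exactly one KKT point in its relative interior, and $N(n,n+3)=\Phi(n,n+3)$.

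## References

1. N. Alon and G. Kalai, A simple proof of the upper bound theorem, *European J. Combin.* **6** (1985) 211–214.
2. N. Amenta and G. M. Ziegler, Deformed products and maximal shadows of polytopes, *Contemp. Math.* **223** (1999) 57–90.
3. A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone, *Math. Oper. Res.* **26** (2001) 193–205.
4. I. M. Bomze, W. Schachinger, and R. Ullrich, The complexity of simple models: a study of worst and typical hard cases for the standard quadratic optimization problem, *Math. Oper. Res.* **43** (2018) 651–674.
5. M. Broom, C. Cannings, and G. T. Vickers, On the number of local maxima of a constrained quadratic form, *Proc. Roy. Soc. London Ser. A* **443** (1993) 573–584.
6. H. Chen and A. Padrol, Scribability problems for polytopes, *European J. Combin.* **64** (2017) 1–26.
7. Y. Fathi, Computational complexity of LCPs associated with positive definite symmetric matrices, *Math. Program.* **17** (1979) 335–344.
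8. P. Frankl, An extremal problem for two families of sets, *European J. Combin.* **3** (1982) 125–127.
9. K. Fukuda and C. Weibel, $f$-vectors of Minkowski additions of convex polytopes, *Discrete Comput. Geom.* **37** (2007) 503–516.
10. M. Frank and P. Wolfe, An algorithm for quadratic programming, *Naval Res. Logist. Quart.* **3** (1956) 95–110.
11. G. M. Lee, N. N. Tam, and N. D. Yen, Lower semicontinuity of the KKT point set in quadratic programs under linear perturbations, *Vietnam J. Math.* **34** (2006) 411–422.
12. P. McMullen, The maximum numbers of faces of a convex polytope, *Mathematika* **17** (1970) 179–184.
13. P. M. Pardalos and S. A. Vavasis, Quadratic programming with one negative eigenvalue is NP-hard, *J. Global Optim.* **1** (1991) 15–22.
14. R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, Cambridge, 2014.
15. Zs. Tuza, Inequalities for two set systems with prescribed intersections, *Graphs Combin.* **3** (1987) 75–80.
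16. *Standard quadratic programming is NP-hard with one negative direction*, preprint, arXiv:2612.16731, 2026.
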